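# Viscosity iteration with sampled data for a split feasibility problem and a mixed equilibrium problem: an exact criterion for almost sure strong convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the viscosity iteration of Deng, Chen and Dong for a common solution of a split feasibility problem and a monotone mixed equilibrium problem in a separable Hilbert space. Each step uses only one unbiased sample of the gradient and of the bifunction. The samples are independent and identically distributed, and their errors are controlled by a nonconstant integrable random variable $X$. Under deterministic conditions on the relative sizes and regularity of the parameters, the iterates converge almost surely in norm to the viscosity solution, for every such problem, if and only if both step-size sequences pass a scalar linear test driven by $X$. For steps $n^{-a}$ and viscosity weights $n^{-b}$ with $0<a<b\le1$, the criterion reads $b<2a$ and $\mathbb EX^{1/a}<\infty$. Every integrable $X$ admits suitable parameters, but no parameters satisfying our conditions suit all of them. We also correct the original theorems for exact data.

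**Keywords:** split feasibility problem; mixed equilibrium problem; viscosity iteration; stochastic approximation; heavy tails

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H$ and $H_2$, and let $A:H\to H_2$ be bounded and linear. The split feasibility problem (SFP), which goes back to Censor and Elfving [1], asks for
$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1.1}$$
Its solution set $\Gamma$, when nonempty, consists of the points of $C$ where the gradient of $f(x)=\frac12\|Ax-P_QAx\|^2$ vanishes.

Given $F_1,F_2:C\times C\to\mathbb R$ and $F=F_1+F_2$, the mixed equilibrium problem asks for $x\in C$ with
$$F(x,y)\ge0,\quad\forall y\in C.\tag{1.2}$$
We write $\mathrm{EP}(F)$ for its solution set and put $\Omega=\Gamma\cap\mathrm{EP}(F)$.

For a strongly monotone operator $B$ and a contraction $g$, Deng, Chen and Dong [2] sought the solution of
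$$x^*\in\Omega,\qquad\langle(\mu B-\gamma g)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1.3}$$
With $T_r$ the resolvent of $F$ and $\nabla f_\alpha=\nabla f+\alpha I$, their explicit method is
$$x_{n+1}=\theta_nx_n+(1-\theta_n)\big[\varepsilon_n\gamma g+(I-\varepsilon_n\mu B)T_rP_C(I-\lambda_n\nabla f_{\alpha_n})\big]x_n,\qquad\lambda_n\to0.\tag{1.4}$$
Theorems 3.4 and 3.6 of [2] assert strong convergence of an implicit version and of (1.4). Both need a correction, because nothing there relates $\lambda_n$ to $\varepsilon_n$ (Example 3.1). For exact data, the relevant ratios were recently analyzed by Sulaver [3] in a closely related scheme.

Vanishing steps become essential when the data are noisy. Koshal, Nedić and Shanbhag [4] proved almost sure convergence of regularized stochastic approximation for Lipschitz monotone variational inequalities in finite dimension. Iusem, Jofré and Thompson [5] allowed sampled constraints under a regularity condition. Bianchi [6] used one sampled resolvent per step and obtained weak convergence of averages. Kassing, Weissmann and Döring [7] proved strong convergence of regularized stochastic gradient descent in Hilbert space. These results give sufficient conditions and assume second moments. For classical stochastic approximation of a single stable root, infinite variance was treated by Krasulina [8], and exact pathwise noise conditions were given by Wang, Chong and Kulkarni [9].

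The aim of this paper is an exact criterion for (1.4) with sampled $\nabla f$ and $F$, and with $r$ replaced by a sequence $r_n$. Let $X$ control the sampling errors as in (S1) and (S2) below, and let $X_n$ be independent copies of $X$. Under the parameter conditions (C1)–(C3), Theorem 3.6 shows that $x_n\to x^*$ almost surely for all such problems exactly when
$$e_{n+1}=(1-\varepsilon_n)e_n+c_n(X_n-\mathbb EX)\tag{1.5}$$
tends to zero almost surely, both for $c_n=\lambda_n$ and for $c_n=r_n$. The theorem requires no finite variance, square-summable steps, error bound or Lipschitz condition on $F$. We know of no earlier criterion of this kind for a viscosity or Tikhonov method.

Two difficulties arise. First, subtracting the filtered noise from the iterates, as in the classical pathwise theory, leaves errors on the scale of the steps, which is larger than $\varepsilon_n$. We compare martingales instead. This comparison uses the stopping argument of Hoffmann-Jørgensen [10] and is in the spirit of Nagaev's strong law [11] and the domination principles in [12]. Second, noise in $F$ rules out the condition $\varepsilon_n=o(r_n^2)$, under which [3] treats general monotone bifunctions. We therefore identify the limit through weighted averages, an idea due to Passty [13]. The variation condition we use is modeled on that of Cominetti, Peypouquet and Sorin [14].

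## 2 Preliminaries

From now on, $f:H\to\mathbb R$ is any convex function with an $L$-Lipschitz gradient, and $\Gamma=\{x\in C:\nabla f(x)=0\}$.

**Proposition 2.1** ([15])

(i) $P_C$ is nonexpansive, and $\langle x-P_Cx,w-P_Cx\rangle\le0$ for $w\in C$.

(ii) If $\nabla f(x^*)=0$ and $\rho(x)=\langle\nabla f(x),x-x^*\rangle$, then $\|\nabla f(x)\|^2\le L\rho(x)$ and $0\le f(x)-f(x^*)\le\rho(x)$.

(iii) $I-\lambda\nabla f_\alpha$ is nonexpansive if $\alpha\geq0$, $\lambda>0$ and $\lambda(L+\alpha)\le2$.

**Definition 2.2** A bifunction $F:C\times C\to\mathbb R$ is *admissible* if $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ on $C$, and if for all $r>0$ and $x\in H$ some $z\in C$ satisfies
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$

The last requirement follows from the first two if $F$ is upper hemicontinuous in the first variable and convex and lower semicontinuous in the second [16]. It also holds for the sums $F_1+F_2$ of [17], which are those used in [2].

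As in [18], define $Mw=\emptyset$ outside $C$ and
$$Mw=\{v\in H:F(w,y)\ge\langle v,y-w\rangle,\ \forall y\in C\},\qquad w\in C.$$
This operator is monotone, and (2.1) says that $x\in z+rMz$. By Minty's theorem [15], $M$ is maximal monotone. Hence $z=T_rx$ is unique, $T_r$ is nonexpansive, and $\mathrm{EP}(F)=M^{-1}0$ is closed and convex.

Fix $\{\varepsilon_n\}\subset(0,1)$ with $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. Cut the nonnegative integers into consecutive intervals $I_0,I_1,\dots$, called blocks, with $1\le\sum_{n\in I_j}\varepsilon_n\le2$.

**Definition 2.3** A real sequence $\{d_n\}$ is *negligible* if
$$\omega_j:=\max\Big\{\Big|\sum_{n=k}^ld_n\Big|:k,l\in I_j,\ k\le l\Big\}\to0.$$

Negligible sequences tend to zero, form a vector space, and remain negligible when finitely many terms are changed. They include the terms of a convergent series, the successive differences of a null sequence, and all $o(\varepsilon_n)$ sequences. If $|d_n|\le d_n'$ and $\{d_n'\}$ is negligible, so is $\{d_n\}$.

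**Lemma 2.4** *Let $s_n/\varepsilon_n$ lie between two positive constants, and let $e_{n+1}=(1-s_n)e_n+d_n$. Then $e_n\to0$ if and only if $\{d_n\}$ is negligible.*

*Proof* Necessity follows from $\sum_{n=k}^ld_n=e_{l+1}-e_k+\sum_{n=k}^ls_ne_n$.

Conversely, let $j$ be large, $k=\min I_j$ and $\Sigma_l=\sum_{n=k}^{l-1}d_n$. Since $e_{l+1}-\Sigma_{l+1}=(1-s_l)(e_l-\Sigma_l)-s_l\Sigma_l$, induction gives
$$|e_l|\le|e_k|\prod_{n=k}^{l-1}(1-s_n)+2\omega_j,\qquad k\le l\le1+\max I_j.$$
The product over a whole block is at most a fixed number less than one. Hence $e_n\to0$. □

Let $\xi,\xi_0,\xi_1,\dots$ be independent and identically distributed, and let $\mathcal F_n=\sigma(\xi_0,\dots,\xi_{n-1})$. Let $X=X(\xi)\ge0$ be integrable and not almost surely constant, and put $X_n=X(\xi_n)$. Nonconstancy can always be arranged by adjoining a coin toss to $\xi$ and adding it to $X$.

**Definition 2.5** A positive deterministic sequence $\{c_n\}$ is *$X$-stable* if the solution of (1.5) tends to zero almost surely (a.s.). Equivalently, $\{c_n(X_n-\mathbb EX)\}$ is a.s. negligible.

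**Proposition 2.6** *For $\delta>0$, put $Y_n=\min\{c_nX_n,\delta\}$, let $\{Y_n'\}$ be an independent copy of $\{Y_n\}$, and put $S_j=\sum_{n\in I_j}(Y_n-Y_n')$. The following are equivalent.*

(a) *$\{c_n\}$ is $X$-stable.*

(b) *For every $\delta>0$,*
$$\sum_n\mathbb P(c_nX>\delta)<\infty,\qquad\lim_j\sum_{n\in I_j}\mathbb E(c_nX-\delta)_+=0,\qquad\sum_j\inf_{\tau>0}e^{-4\tau\delta}\,\mathbb Ee^{\tau S_j}<\infty.\tag{2.2}$$

(c) *If $d_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E[d_n\mid\mathcal F_n]=0$ and $|d_n|\le c_n(1+X_n)$ for all $n$, then $\{d_n\}$ is a.s. negligible.*

*In that case $\{c_n^2(1+X_n)^2\}$ is also a.s. negligible.*

*Proof* (a)⇒(b). We have $c_n(X_n-\mathbb EX)\to0$ a.s. Since $X$ is nonconstant, $c_n\to0$, and so $c_nX_n\to0$ a.s. The second Borel–Cantelli lemma gives the first condition in (2.2). Also, a.s., $Y_n=c_nX_n$ for large $n$, so $\{Y_n-Y_n'\}$ is a.s. negligible.

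Let $q_j$ be $2^{-j}$ plus the probability that some sum of consecutive terms $Y_n-Y_n'$ within $I_j$ exceeds $\delta$ in modulus. These events are independent, and a.s. only finitely many occur. Thus $\sum_jq_j<\infty$.

Restart the summation in $I_j$ each time the running sum exceeds $\delta$ in modulus. Each completed run has modulus at most $2\delta$, because $|Y_n-Y_n'|\le\delta$. Conditionally on the past, each run is completed within $I_j$ with probability at most $q_j$. Therefore
$$\mathbb P(|S_j|>2k\delta)\le q_j^k,\qquad k\geq0.\tag{2.3}$$
For large $j$, define $\tau_j>0$ by $e^{2\tau_j\delta}=1/(2q_j)$. Then
$$\mathbb Ee^{\tau_jS_j}\le\sum_{k\ge0}e^{2(k+1)\tau_j\delta}q_j^k=1/q_j.$$
So $e^{-4\tau_j\delta}\mathbb Ee^{\tau_jS_j}\le4q_j$, which proves the third condition.

Since $S_j\to0$ a.s. and (2.3) gives uniform integrability of $S_j^2$, we have
$$\mathbb ES_j^2\to0.\tag{2.4}$$
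Hence $\sum_{I_j}(Y_n-\mathbb EY_n)\to0$ in $L^2$, while $\sum_{I_j}(Y_n-c_n\mathbb EX)\to0$ a.s. The difference of these two sums is the deterministic number $\sum_{I_j}\mathbb E(c_nX-\delta)_+$. This proves the second condition.

(b)⇒(c). The first condition in (2.2) implies $c_n\to0$. Fix $\delta$ and put $\hat Y_n=c_n+Y_n$. By Jensen's inequality, for $k\ge1$,
$$\|\hat Y_n\|_{L^k}\le c_n(1+\mathbb EX)+\|Y_n-Y_n'\|_{L^k}.$$
By dominated convergence, $\|Y_n-Y_n'\|_{L^1}/c_n\to\mathbb E|X_0-X_1|>0$. So there is $K_0$, depending only on the law of $X$, such that for all large $n$,
$$\|\hat Y_n\|_{L^k}\le K_0\|Y_n-Y_n'\|_{L^k},\quad\forall k\ge1.\tag{2.5}$$

Let $\tilde d_n$ be the projection of $d_n$ onto $[-\hat Y_n,\hat Y_n]$. Then $|d_n-\tilde d_n|\le(c_nX_n-\delta)_+$. Thus a.s. $d_n=\tilde d_n$ for large $n$, and $|\mathbb E[\tilde d_n\mid\mathcal F_n]|\le\mathbb E(c_nX-\delta)_+$ is negligible.

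It remains to estimate $\check d_n=\tilde d_n-\mathbb E[\tilde d_n\mid\mathcal F_n]$. Symmetrize conditionally on $\mathcal F_n$, expand in even moments and use (2.5). For large $n$ and real $\tau$, this gives
$$\mathbb E[e^{\tau\check d_n}\mid\mathcal F_n]\le\mathbb E\cosh(2\tau\hat Y_n)\le\mathbb Ee^{2K_0\tau(Y_n-Y_n')}.$$
By Doob's inequality, for large $j$,
$$\mathbb P\Big(\max_{l\in I_j}\Big|\sum_{n\in I_j,\,n\le l}\check d_n\Big|\ge8K_0\delta\Big)\le2\inf_{\tau>0}e^{-4\tau\delta}\mathbb Ee^{\tau S_j}.$$
These probabilities are summable. So the block maxima of $\{d_n\}$ satisfy $\limsup_j\omega_j\le16K_0\delta$ a.s. Letting $\delta\to0$ along a sequence proves (c).

(c)⇒(a). Take $d_n=c_n(X_n-\mathbb EX)/(1+\mathbb EX)$.

For the last assertion, take $\delta=1/2$. For large $n$ we have $\hat Y_n\le1$, so
$$|\hat Y_n^2-\mathbb E\hat Y_n^2|\le(1+\mathbb EX)c_n(1+X_n).$$
By (c), $\{\hat Y_n^2-\mathbb E\hat Y_n^2\}$ is a.s. negligible. By (2.4) and (2.5), $\sum_{I_j}\mathbb E\hat Y_n^2\le K_0^2\mathbb ES_j^2\to0$. Finally, a.s., $\hat Y_n=c_n(1+X_n)$ for large $n$. □

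## 3 Main results

Let $F$ be admissible and $\Omega\ne\emptyset$. Let $B:H\to H$ be $k_B$-Lipschitz and $\eta$-strongly monotone, and let $g:H\to H$ be $\beta$-Lipschitz. A map $g$ defined only on $C$ is replaced by $g\circ P_C$. Assume
$$\mu>0,\qquad\gamma\ge0,\qquad\sigma:=\mu\eta-\gamma\beta>0.$$
Then $G=\mu B-\gamma g$ is Lipschitz and $\sigma$-strongly monotone, so (1.3) has a unique solution $x^*$.

We first explain why the parameters must be related.

**Example 3.1** Take $H=C=\mathbb R$, $A=B=I$, $Q=\{0\}$, $F_1=F_2=0$, $\mu=\gamma=1$ and $g\equiv1$. Then $\Omega=\{0\}$. The parameters
$$\theta_n=\tfrac12,\qquad\alpha_n=(n+1)^{-1/8},\qquad\lambda_n=\varepsilon_n=\tfrac15(n+1)^{-1/4}$$
satisfy the hypotheses of [2], including those of its Lemma 2.14, where the step is written $\gamma_n$. The bracket in (1.4) maps $x$ to $x+\varepsilon_n(1-k_nx)$, with $k_n=1+(1-\varepsilon_n)(1+\alpha_n)\to2$. The implicit iterates $1/k_n$ tend to $1/2\notin\Omega$. By Lemma 2.4 applied to $x_n-1/2$, so do the explicit iterates.

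We use deterministic parameters $\varepsilon_n\in(0,1)$, $\theta_n\in[0,1)$, $\lambda_n,r_n>0$ and $\alpha_n\ge0$. With $h_n=\varepsilon_n/r_n$, the conditions are:

- (C1) $\varepsilon_n\to0$, $\sum_n\varepsilon_n=\infty$, $\lambda_n\to0$ and $\limsup_n\theta_n<1$;
- (C2) $\varepsilon_n=o(\lambda_n)$, $\lambda_n\alpha_n=o(\varepsilon_n)$ and $\varepsilon_n\lambda_n=o(r_n^2)$;
- (C3) either $\varepsilon_n=o(r_n^2)$, or $\{|h_{n+1}-h_n|\}$ is negligible.

Condition (C2) implies $h_n\to0$, so (C3) holds whenever $h_n$ is monotone. For constant $r_n$, as in [2], both (C3) and the last part of (C2) follow from (C1).

A sample $\xi$ provides a gradient estimate $D(x,\xi)$ and an admissible bifunction $F_\xi$ with resolvents $T_r^\xi$. We assume that $H$ is separable, that $D$ is jointly measurable, and that $F_\xi(x,y)$ and $T_r^\xi x$ are measurable in $\xi$. Put $\Psi_\xi=F_\xi-F$. The problem *has envelope $X$* if the following hold.

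- (S1) There is a constant $K_1$ such that, for all $x\in H$, $\mathbb ED(x,\xi)=\nabla f(x)$ and
$$\|D(x,\xi)-\nabla f(x)\|\le K_1(1+X)(1+\|x\|).$$
- (S2) For every $w\in C$ there is a constant $K_w$ such that, for all $y,y'\in C$, $\mathbb E\Psi_\xi(w,y)=0$ and
$$|\Psi_\xi(w,y)-\Psi_\xi(w,y')|\le K_w(1+X)(1+\|y\|+\|y'\|)\|y-y'\|.$$

The gradient is *exact* if $D=\nabla f$, and the bifunction is *exact* if $F_\xi=F$. Condition (S2) restricts only the sampling error, and $K_w$ may depend arbitrarily on $w$.

**Algorithm 3.2** (Implicit scheme, exact data) For large $n$, let $x_n$ solve
$$x_n=\big[\varepsilon_n\gamma g+(I-\varepsilon_n\mu B)T_{r_n}P_C(I-\lambda_n\nabla f_{\alpha_n})\big]x_n.\tag{3.1}$$

**Algorithm 3.3** (Explicit scheme, sampled data) Choose $x_0\in H$ and compute
$$u_n=P_C\big(x_n-\lambda_n(D(x_n,\xi_n)+\alpha_nx_n)\big),\quad y_n=T_{r_n}^{\xi_n}u_n,\quad z_n=\varepsilon_n\gamma g(x_n)+(I-\varepsilon_n\mu B)y_n,\tag{3.2}$$
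$$x_{n+1}=\theta_nx_n+(1-\theta_n)z_n.\tag{3.3}$$

For exact data and constant $r_n$, Algorithm 3.3 is (1.4).

One estimate serves both schemes. Put
$$\nu_n=1+\|x_n\|^2,\qquad\Delta_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2,\qquad\chi_n=D(x_n,\xi_n)-\nabla f(x_n).$$
Let $\Lambda_n=\lambda_n(1+X_n)$, or $\Lambda_n=0$ if the gradient is exact. Let $R_n=r_n(1+X_n)$, or $R_n=0$ if the bifunction is exact. For $w\in C$, put
$$\kappa_n=\Lambda_n^2+R_n^2+\lambda_n\alpha_n+\varepsilon_n^2,\qquad m_n=-\frac2{\nu_n}\big(\lambda_n\langle\chi_n,x_n-w\rangle+r_n\Psi_{\xi_n}(w,P_Cx_n)\big).$$

**Lemma 3.4** *Let $v\in Mw$. There is a constant $K$, independent of $n$, $x_n$ and $\xi_n$, such that whenever $R_n+\varepsilon_n+\lambda_n\alpha_n\le1/K$, the points (3.2) satisfy*
$$\begin{aligned}\|z_n-w\|^2&+\tfrac14\Delta_n+2\lambda_n\langle\nabla f(x_n),x_n-w\rangle+2r_n\langle v,y_n-w\rangle+2\varepsilon_n\langle Gx_n,x_n-w\rangle\\&\le\|x_n-w\|^2+12\lambda_n^2\|\nabla f(x_n)\|^2+\nu_n(m_n+K\kappa_n).\end{aligned}\tag{3.4}$$

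*Proof* We drop the index $n$ and let $K$ increase from line to line. Put $d=\nabla f(x)+\chi+\alpha x$. Proposition 2.1(i), Young's inequality and (S1) give
$$\begin{aligned}\|u-w\|^2&\le\|x-w\|^2-\|x-u\|^2-2\lambda\langle d,u-w\rangle\\&\le\|x-w\|^2-\tfrac34\|x-u\|^2-2\lambda\langle d,x-w\rangle+4\lambda^2\|d\|^2\\&\le\|x-w\|^2-\tfrac34\|x-u\|^2-2\lambda\langle\nabla f(x)+\chi,x-w\rangle+12\lambda^2\|\nabla f(x)\|^2+K\nu(\Lambda^2+\lambda\alpha).\end{aligned}$$

By (2.1) and monotonicity, $\langle u-y,w-y\rangle\le rF_\xi(y,w)\le-rF_\xi(w,y)$. Since $v\in Mw$, it follows that
$$\|y-w\|^2\le\|u-w\|^2-\|u-y\|^2-2r\langle v,y-w\rangle-2r\Psi_\xi(w,y).$$
As $y\in C$, we have $\|y-P_Cx\|\le\|y-x\|$. So (S2) gives
$$2r|\Psi_\xi(w,y)-\Psi_\xi(w,P_Cx)|\le KR(\sqrt\nu+\|x-y\|)\|x-y\|\le(\tfrac1{16}+KR)\|x-y\|^2+KR^2\nu.$$

Finally, $z=y-\varepsilon q$, where $q=Gx+\mu(By-Bx)$. We have $\|q\|\le K(\sqrt\nu+\|x-y\|)$ and
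$$|\langle q,y-w\rangle-\langle Gx,x-w\rangle|\le K(\sqrt\nu+\|x-y\|)\|x-y\|.$$
Therefore
$$\|z-w\|^2\le\|y-w\|^2-2\varepsilon\langle Gx,x-w\rangle+(\tfrac1{16}+K\varepsilon)\|x-y\|^2+K\varepsilon^2\nu.$$
Add these estimates. For small $R+\varepsilon$, the coefficient of $\|x-y\|^2$ is at most $1/4$. Since $\|x-y\|^2\le2\Delta$, (3.4) follows. □

We record two consequences. Put
$$U_n=\|x_n-x^*\|^2,\qquad\rho_n=\rho(x_n),\qquad\ell(x)=\langle Gx^*,x^*-x\rangle.$$
Then $\ell\le0$ on $\Omega$ and $\langle Gx_n,x_n-x^*\rangle\ge\sigma U_n-\ell(x_n)$. Taking $(w,v)=(x^*,0)$ and using Proposition 2.1(ii), we obtain, once also $12L\lambda_n\le1$,
$$\|z_n-x^*\|^2+\tfrac14\Delta_n+\lambda_n\rho_n\le(1-2\sigma\varepsilon_n)U_n+2\varepsilon_n\ell(x_n)+\nu_n(m_n+K\kappa_n).\tag{3.5}$$
If $\{x_n\}$ is bounded and $v\in Mw$, then (3.4) also gives, for some constant $K'$,
$$2r_n\langle v,y_n-w\rangle\le\|x_n-w\|^2-\|z_n-w\|^2+K'(\lambda_n\sqrt{\rho_n}+\varepsilon_n)+\nu_n(m_n+K\kappa_n).\tag{3.6}$$

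**Theorem 3.5** *For exact data and under (C1) and (C2), equation (3.1) has a unique solution $x_n$ for large $n$, and $x_n\to x^*$ in norm.*

*Proof* For large $n$, the map in (3.1) has Lipschitz constant at most
$$\varepsilon_n\gamma\beta+(1-2\varepsilon_n\mu\eta+\varepsilon_n^2\mu^2k_B^2)^{1/2}<1.$$
Its fixed point satisfies $z_n=x_n$, and here $m_n=0$ and $\kappa_n=o(\varepsilon_n)$.

By (3.5), $\{x_n\}$ is bounded and $\Delta_n+\lambda_n\rho_n=O(\varepsilon_n)$. Thus $x_n-y_n\to0$ and $\rho_n\to0$, so all weak cluster points lie in $\Gamma$. By (3.6) and (C2), $\limsup_n\langle v,y_n-w\rangle\le0$ whenever $v\in Mw$. By maximality, the cluster points also lie in $M^{-1}0$. Hence $\limsup_n\ell(x_n)\le0$, and (3.5) gives $U_n\to0$. □

We come to the main theorem.

**Theorem 3.6** *Let $X\ge0$ be integrable and nonconstant, and assume (C1)–(C3).*

(i) *Consider a problem with envelope $X$. Suppose that the gradient is exact or $\{\lambda_n\}$ is $X$-stable. Suppose also that the bifunction is exact or $\{r_n\}$ is $X$-stable. Then, for every $x_0$, Algorithm 3.3 satisfies $\|x_n-x^*\|\to0$ a.s.*

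(ii) *If $\{\lambda_n\}$ is not $X$-stable, there is a problem on $\mathbb R$ with envelope $X$ and exact bifunction for which $\mathbb P(x_n\to x^*)=0$. If $\{r_n\}$ is not $X$-stable, there is such a problem with exact gradient.*

*Thus Algorithm 3.3 converges a.s. in norm to $x^*$ for all problems with envelope $X$ if and only if both $\{\lambda_n\}$ and $\{r_n\}$ are $X$-stable.*

*Proof* Put $t_n=1-\theta_n$ and $s_n=2\sigma t_n\varepsilon_n$. The numbers $t_n$ are bounded away from zero. Convexity gives
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2+t_n\big(\|z_n-w\|^2-\|x_n-w\|^2\big).\tag{3.7}$$
Steps 1–5 prove (i), and Step 6 proves (ii).

Step 1. The noise terms are negligible.

By Proposition 2.6 and (C2), $\{\kappa_n\}$ is a.s. negligible. In particular, $R_n\to0$ a.s.

Fix $w\in C$. The point $x_n$ is $\mathcal F_n$-measurable, and $\Psi_\xi(w,w)=0$. So (S1) and (S2) show that $m_n$ is a sum of two martingale differences, bounded by constant multiples of $\Lambda_n$ and $R_n$. Let $\beta_n$ be $\mathcal F_n$-measurable, and apply Proposition 2.6(c) to each difference multiplied by $\beta_n\mathbf 1_{\{|\beta_n|\le i\}}$, for $i=1,2,\dots$. We obtain that
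$$\{\beta_n(m_n+K\kappa_n)\}\ \text{ is a.s. negligible on the event }\{\sup\nolimits_n|\beta_n|<\infty\}.\tag{3.8}$$

Choose a countable dense subset $\mathcal G$ of the graph of $M$ containing $(x^*,0)$. We use (3.8) only for pairs in $\mathcal G$ and for the multipliers $t_n\nu_n/(1+U_n)$, $t_n\nu_n$ and $t_nh_n\nu_n$. Discard the corresponding null sets and fix a sample path. Constants and starting indices may now depend on this path.

Step 2. The iterates are bounded.

By (3.5) and (3.7), for large $n$,
$$U_{n+1}\le(1-s_n)U_n-t_n\big(\tfrac14\Delta_n+\lambda_n\rho_n\big)+\frac{s_n}\sigma\ell(x_n)+t_n\nu_n(m_n+K\kappa_n).\tag{3.9}$$
Put $V_n=\log(1+U_n)$. Concavity of the logarithm gives
$$V_{n+1}-V_n\le s_n\frac{\ell(x_n)/\sigma-U_n}{1+U_n}+d_n,\qquad d_n=\frac{t_n\nu_n}{1+U_n}(m_n+K\kappa_n).$$
The sequence $\{d_n\}$ is negligible by (3.8). The fraction multiplying $s_n$ is bounded above, and it is at most $-1/2$ when $V_n$ is at least some constant $V^*$. The sums $\sum_{I_j}s_n$ are bounded away from zero. Hence there is $n_1$ such that
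$$V_{k+1}\le V_k+1,\qquad\sum_{n=k}^l(d_n-s_n/2)\le1\qquad(l\ge k\ge n_1).$$
Given $N\ge n_1$, sum from just after the last index in $[n_1,N]$ at which $V_n<V^*$, or from $n_1$ if there is none. This gives $V_N\le\max\{V^*+2,V_{n_1}+1\}$.

So $\{x_n\}$ is bounded. By (3.9), $\{\Delta_n\}$ is bounded, and therefore so is $\{y_n\}$.

Step 3. Weighted averages of the iterates have their weak cluster points in $\Gamma$.

Fix $n_0$ beyond which (3.9) holds and $s_n<1$. For a scalar or vector sequence $q=\{q_n\}$, define
$$\mathcal A_N(q)=\sum_{n=n_0}^Ns_nq_n\prod_{i=n+1}^N(1-s_i).$$
Then $\mathcal A_N(1)\to1$, and finitely many terms of $q$ do not affect limits. For scalar $q$, Lemma 2.4 gives $\mathcal A_N(q)\to0$ whenever $\{s_nq_n\}$ is negligible, in particular whenever $q_n\to0$.

Put $\Theta_n=(\Delta_n+\lambda_n\rho_n)/\varepsilon_n$. Iterating (3.9) and using (3.8), we get
$$U_{N+1}+\frac1{8\sigma}\mathcal A_N(\Theta)\le\frac1\sigma\mathcal A_N(\ell(x))+o(1).\tag{3.10}$$
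Thus $\mathcal A_N(\Theta)$ is bounded. By the Cauchy–Schwarz inequality,
$$\mathcal A_N(\delta\sqrt\Theta)\to0\quad\text{for every null sequence }\delta=\{\delta_n\}.\tag{3.11}$$
Since $\{\rho_n\}$ is bounded,
$$\|x_n-y_n\|\le\sqrt{2\varepsilon_n}\sqrt{\Theta_n},\qquad\rho_n=O\big(\sqrt{\varepsilon_n/\lambda_n}\sqrt{\Theta_n}\big).$$
Therefore $\mathcal A_N(\|x-y\|)\to0$ and $\mathcal A_N(\rho)\to0$.

Put $\bar x_N=\mathcal A_N(x)/\mathcal A_N(1)$ and $\bar y_N=\mathcal A_N(y)/\mathcal A_N(1)\in C$. Then $\bar x_N-\bar y_N\to0$. Jensen's inequality and Proposition 2.1(ii) give $f(\bar x_N)\to\min_Hf$. So every weak cluster point of $\{\bar x_N\}$ lies in $\Gamma$.

Step 4. These cluster points lie in $\mathrm{EP}(F)$.

Let $(w,v)\in\mathcal G$ and $W_n=\|x_n-w\|^2$. By (3.6) and (3.7), for large $n$,
$$2\langle v,y_n-w\rangle\le\frac{W_n-W_{n+1}}{t_nr_n}+K'\Big(\frac{\sqrt{\varepsilon_n\lambda_n}}{r_n}\sqrt{\Theta_n}+h_n\Big)+\frac{\nu_n(m_n+K\kappa_n)}{r_n}.\tag{3.12}$$
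We show that $\mathcal A_N$ of each term on the right tends to zero. For the second term, use (C2) and (3.11). For the third, use (3.8) and $s_n/r_n=2\sigma t_nh_n$.

For the first term, suppose that $\{|h_{n+1}-h_n|\}$ is negligible. The term multiplied by $s_n$ equals $2\sigma$ times
$$h_n(W_n-W_{n+1})=(h_nW_n-h_{n+1}W_{n+1})+(h_{n+1}-h_n)W_{n+1}.$$
This is negligible, because $\{W_n\}$ is bounded and $h_n\to0$. Suppose instead that $\varepsilon_n=o(r_n^2)$. Since $\|x_{n+1}-x_n\|=O(\sqrt{\Delta_n}+\varepsilon_n)$, the first term is
$$O\Big(\frac{\sqrt{\varepsilon_n}}{r_n}\sqrt{\Theta_n}+h_n\Big),$$
and (3.11) applies.

Thus $\limsup_N\langle v,\bar y_N-w\rangle\le0$. Every weak cluster point $\bar x$ of $\{\bar x_N\}$ satisfies $\langle v,\bar x-w\rangle\le0$ on $\mathcal G$, and by density on the whole graph of $M$. Maximality gives $0\in M\bar x$.

Step 5. The iterates converge in norm.

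Steps 3 and 4 and (1.3) give $\limsup_N\ell(\bar x_N)\le0$. As $\ell$ is affine, $\mathcal A_N(\ell(x))=\mathcal A_N(1)\ell(\bar x_N)$. Now (3.10) gives $U_N\to0$.

Step 6. Stability is necessary.

Take $H=C=\mathbb R$, $f=0$, $F=0$, $B=I$, $\mu=1$ and $g=0$, so that $x^*=0$. Put $\zeta=X-\mathbb EX$ and $\zeta_n=X_n-\mathbb EX$. In the first case, take $D=-\zeta$, $F_\xi=0$ and $c_n=\lambda_n$. In the second, take $D=0$, $F_\xi(x,y)=-\zeta\,(y-x)$ and $c_n=r_n$; here $T_r^\xi u=u+r\zeta$. Both problems have envelope $X$, and in both
$$x_{n+1}=(1-s_n')x_n+c_n'\zeta_n,\qquad s_n'=t_n\big(\varepsilon_n+(1-\varepsilon_n)\lambda_n\alpha_n\big),\qquad c_n'=t_n(1-\varepsilon_n)c_n.$$
Suppose that $x_n\to0$ with positive probability. By Lemma 2.4, $\{c_n'\zeta_n\}$ is negligible with positive probability. This is a tail event, so it has probability one, and $\{c_n'\}$ is $X$-stable. Since $c_n=O(c_n')$, Proposition 2.6(c) shows that $\{c_n\zeta_n\}$ is a.s. negligible. Hence $\{c_n\}$ is $X$-stable. □

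**Remark 3.7** For exact data there are no null sets, so one may take $\mathcal G$ to be the whole graph and drop separability. With constant $r_n$, Theorems 3.5 and 3.6(i) then repair the two theorems of [2]. We claim no novelty for that case; compare [3, Theorem 4.1]. The necessity in Theorem 3.6 concerns the whole class of problems with envelope $X$. An individual problem may converge under weaker conditions.

The criterion is explicit for power parameters.

**Corollary 3.8** *Let $\lambda_n=r_n=(n+2)^{-a}$ and $\varepsilon_n=(n+2)^{-b}$, where $0<a<b\le1$. Let $\alpha_n=o(n^{a-b})$ and $\limsup_n\theta_n<1$. Algorithm 3.3 converges a.s. in norm to $x^*$ for all problems with envelope $X$ if and only if*
$$b<2a\quad\text{and}\quad\mathbb EX^{1/a}<\infty.$$
*The same criterion holds with constant $r_n$ for the class of problems with exact bifunction.*

*Proof* Conditions (C1)–(C3) hold, so we must decide when $c_n=(n+2)^{-a}$ is $X$-stable. Put $p=1/a>1$ and
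$$v_j=\sum_{I_j}c_n^2=\sum_{I_j}\varepsilon_n(n+2)^{b-2a}.$$
If $\{c_n\}$ is $X$-stable, Proposition 2.6 gives $v_j\to0$, and hence $b<2a$. It also gives $\sum_n\mathbb P(X^p>n+2)<\infty$, and hence $\mathbb EX^p<\infty$.

Conversely, assume both conditions and put $Y_n=\min\{c_nX_n,1\}$. Comparison with integrals gives, for $t\geq0$ and $q>p$,
$$\sum_n(c_nt-1)_+\le\frac{t^p}{1-a},\qquad\sum_n\min\{c_nt,1\}^q\le\frac{q}{q-p}\,t^p.\tag{3.13}$$
By the first bound, the nonnegative series $\sum_n(c_nX_n-Y_n)$ has finite mean. So it suffices to show that $\{Y_n-\mathbb EY_n\}$ is a.s. negligible.

If $p<2$, then $\sum_n\mathbb EY_n^2<\infty$, and $\sum_n(Y_n-\mathbb EY_n)$ converges a.s. If $p\ge2$, choose $q>p$ with $q(2a-b)>2$. The inequalities of Doob and Rosenthal [19] bound the block maxima of $\{Y_n-\mathbb EY_n\}$ by
$$\mathbb E\omega_j^q\le K_q\Big((v_j\mathbb EX^2)^{q/2}+\sum_{I_j}\mathbb EY_n^q\Big).$$
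The right side is summable in $j$, by (3.13) and $v_j\le2(j+2)^{b-2a}$. Hence $\omega_j\to0$ a.s. □

For instance, $(a,b)=(9/10,1)$ needs only a moment of order $10/9$. The choice $(a,b)=(1/4,2/5)$ needs a fourth moment and has $\sum_n\lambda_n^2=\infty$.

**Corollary 3.9**

(i) *For each nonconstant integrable $X\geq0$, there are parameters satisfying (C1)–(C3) for which Algorithm 3.3 converges a.s. in norm to $x^*$ on every problem with envelope $X$.*

(ii) *No parameters satisfying (C1)–(C3) have this property for all such $X$.*

*Proof* (i) Take $\alpha_n=0$, $\theta_n=1/2$, $\lambda_n=r_n=c_n=1/(n+2)$ and $\varepsilon_n=h_nc_n$, where
$$h_n=\min\Big\{1,\ \sqrt{\mathbb E(X-n-2)_+}+\frac1{\log(n+2)}\Big\}.$$
Then $h_n$ decreases to zero and (C1)–(C3) hold. With $Y_n=\min\{c_nX_n,1\}$, a.s. $Y_n=c_nX_n$ for large $n$. The second bound in (3.13) remains valid for $p=1$ and $q=2$, so $\sum_n(Y_n-\mathbb EY_n)$ converges a.s. Finally,
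$$c_n\mathbb EX-\mathbb EY_n=c_n\mathbb E(X-n-2)_+=o(\varepsilon_n).$$
So $\{c_n\}$ is $X$-stable, and Theorem 3.6(i) applies.

(ii) By (C2), $\sum_{I_j}\lambda_n\to\infty$. Choose $j_1<j_2<\cdots$ with $\sum_{I_{j_k}}\lambda_n\ge2^{k+1}$. Choose increasing numbers $b_k\ge2$ with $\lambda_nb_k\ge2$ on $I_{j_k}$. Let $X$ equal $b_k$ with probability $2^{-k}/b_k$ for $k\geq1$, and zero otherwise. Then $\mathbb EX=1$, while
$$\sum_{n\in I_{j_k}}\mathbb E(\lambda_nX-1)_+\ge2^{-k-1}\sum_{n\in I_{j_k}}\lambda_n\ge1.$$
This violates (2.2), and Theorem 3.6(ii) applies. □

A related first-moment obstruction for testing the mean of a distribution was found by Dembo and Peres [20].

## 4 Application to multiple-set and noisy split feasibility problems

We keep the assumptions on $B$, $g$, $\mu$ and $\gamma$. All spaces are separable, and all random objects are assumed measurable.

First let $A_\xi$ be a random bounded linear operator on $H$ with values in a Hilbert space, and let $Q_\xi$ be a random nonempty closed convex subset of that space. Consider the problem of finding
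$$x\in C\quad\text{with}\quad A_\xi x\in Q_\xi\ \text{ a.s.}\tag{4.1}$$
This includes the multiple-set problem of [2, Section 4] and allows infinitely many constraints.

**Algorithm 4.1** Run Algorithm 3.3 with $F_\xi=F$, constant $r_n=r$, and
$$D(x,\xi)=A_\xi^*(I-P_{Q_\xi})A_\xi x.$$

**Theorem 4.2** *Let $\Gamma$ be the solution set of (4.1), let $F$ be admissible, and assume $\Gamma\cap\mathrm{EP}(F)\ne\emptyset$. Suppose that $\|A_\xi\|^2+\operatorname{dist}(0,Q_\xi)^2\le X$, where $X$ is nonconstant and integrable. If (C1) and (C2) hold and $\{\lambda_n\}$ is $X$-stable, then Algorithm 4.1 converges a.s. in norm to the solution of (1.3).*

*Proof* Put $f(x)=\frac12\mathbb E\operatorname{dist}(A_\xi x,Q_\xi)^2$. We have $\|D(x,\xi)\|\le X(1+\|x\|)$. By dominated convergence, $f$ is a differentiable convex function with $\nabla f=\mathbb ED(\cdot,\xi)$. This gradient is $\mathbb E\|A_\xi\|^2$-Lipschitz, and (S1) holds. Since $\min f=0$, the set $\{x\in C:\nabla f(x)=0\}$ is the solution set of (4.1). Apply Theorem 3.6(i). □

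Next suppose that the data of (1.1) are themselves measured with error. We observe operators $A_\xi:H\to H_2$ and nonempty bounded closed convex sets $Q_\xi\subset H_2$ such that
$$\mathbb EA_\xi x=Ax,\qquad\mathbb E\psi_\xi(p)=\psi(p),$$
where $\psi_\xi$ and $\psi$ are the support functions of $Q_\xi$ and $Q$.

The gradient in Algorithm 4.1 is now biased. For example, let $Q_\xi=\{1\}\subset\mathbb R$, and let $A_\xi$ equal $0$ or $2$ with equal probability. The mean of that gradient vanishes at $1/2$, whereas $Ax=1$ requires $x=1$. Sampling a bifunction removes the bias.

**Algorithm 4.3** Run Algorithm 3.3 on $C\times H_2\subset H\times H_2$, with $f=0$, $D=0$, $\alpha_n=0$, $\lambda_n=r_n$ and
$$F_\xi\big((x,p),(x',p')\big)=\langle p,A_\xi x'\rangle-\langle p',A_\xi x\rangle+\psi_\xi(p')-\psi_\xi(p).$$
Replace $B$ and $g$ by $(x,p)\mapsto(Bx,\eta p)$ and $(x,p)\mapsto(g(x),0)$.

**Theorem 4.4** *Let (1.1) have a nonempty solution set $\Gamma$. Suppose that $\|A_\xi\|+\sup_{q\in Q_\xi}\|q\|\le X$, where $X$ is nonconstant and integrable. Assume (C1), that $\varepsilon_n/r_n$ decreases to zero, and that $\{r_n\}$ is $X$-stable. Then Algorithm 4.3 converges a.s. in norm to $(x^*,0)$, where $x^*$ solves (1.3) with $\Omega=\Gamma$.*

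*Proof* Each $F_\xi$, and its mean $F$, is continuous, antisymmetric and convex in the second argument. So these bifunctions are admissible. For each fixed first argument, $F_\xi-F$ is Lipschitz in the second with constant $O(1+X)$. Thus (S2) holds.

A pair $(x,p)\in C\times H_2$ lies in $\mathrm{EP}(F)$ exactly when
$$\inf_{x'\in C}\langle p,Ax'\rangle-\psi(p)\ge\sup_{p'\in H_2}\big(\langle p',Ax\rangle-\psi(p')\big).$$
The right side is $0$ if $Ax\in Q$ and $+\infty$ otherwise. Hence $\mathrm{EP}(F)=\Gamma\times P$ for a set $P$ containing $0$. The variational inequality on this product is solved by $(x^*,0)$. Conditions (C2) and (C3) hold, so Theorem 3.6(i) applies. □
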